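# Optimal rates in varying coefficient partially functional linear models with covariance bounded below on spline spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The spline theory of the varying coefficient partially functional linear model assumes that the covariance operator is bounded below on the spline spaces. Such a bound cannot be uniform in the number $K$ of knots. We ask how well the slope function can be estimated if the bound is a small multiple of $K^{-2\alpha}$ along dyadic knots and no link or stability condition is added. For bounded functional predictors, regular scalar covariates and coefficient functions with $q$ bounded derivatives, we find the exact minimax rates. The slope need not be identifiable if $q<\alpha$, and the rates are logarithmic if $q=\alpha$. If $q>\alpha$, the global rate has an elbow and the uniform rate is $n^{-(q-\alpha)/(2q+1)}$, with no logarithmic factor. In this range, least squares misses the optimal global rate for every choice of dyadic knots, and we attain it by using different numbers of knots in different directions of the parameter space. When the eigenvalues have order $i^{-2\alpha}$, the classical squared error rate $n^{-2q/(2q+2\alpha+1)}$ is attainable if and only if $q>\alpha(2\alpha+1)$.

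**Keywords** Functional linear models · Minimax rate · Polynomial spline · Sieve measure of ill-posedness · Varying coefficient model

## 1 Introduction

Regression of a scalar response on a random curve is a basic tool of functional data analysis, and several extensions allow for additional scalar predictors. For example, Zhang et al. (2007) added a linear term; Zhou and Chen (2012) added a nonparametric term; Peng et al. (2016) added varying coefficients and fitted all the unknown functions by least squares splines.

Peng et al. (2016) stated that the slope function is then estimated at the ordinary nonparametric rate. Their Assumption (A4) requires the predictor $X$ to be bounded and its covariance operator $\Gamma$ to satisfy $\langle\Gamma s,s\rangle\ge C_3\|s\|_2^2$ on spline spaces of dimension $K\to\infty$, with $C_3$ fixed. This is impossible, since summing over an orthonormal basis gives $C_3K\le E\|X\|_2^2$. The type of condition is nevertheless attractive, because it involves only the Gram matrices that the method inverts. The natural repair is to let $C_3$ decay like $K^{-2\alpha}$. We ask what the repaired condition says about the slope.

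Existing results do not answer this question. Cardot et al. (2003) and Crambes et al. (2009) measured the error in the seminorm induced by $\Gamma$. Optimal rates in $L_2$ rely on a relation between $\Gamma$ and the smoothness scale on the whole function space. For example, Hall and Horowitz (2007) defined smoothness through the eigenfunctions of $\Gamma$; Cardot and Johannes (2010) and Comte and Johannes (2012) imposed a link condition, which makes $\langle\Gamma a,a\rangle^{1/2}$ equivalent to a Sobolev norm of order $-\alpha$. For smoothness $q$, this leads to the squared error rate

$$n^{-2q/(2q+2\alpha+1)}.\tag{1}$$

The closest work is in instrumental regression, where the analogue of $C_3^{-1/2}$ is the sieve measure of ill-posedness of Blundell et al. (2007). They obtained (1) under an additional stability condition on the image of the approximation error. Chen and Reiss (2011) proved the optimality of (1) under link conditions, and discussed their relaxation on a finite-dimensional subspace. Chen and Christensen (2018) obtained the uniform rate $(n/\log n)^{-q/(2q+2\alpha+1)}$, again using stability conditions. For deterministic inverse problems, see Natterer (1977) on projection methods and Seidman (1980) on the possible nonconvergence of least squares. To our knowledge, the best rate over all estimators in the absence of link and stability conditions has not been determined.

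We determine this rate, in both the $L_2$ and the supremum norm, for dyadic knots, integer $q$ and every feasible $\alpha$, under the regularity conditions of Sect. 3. In general, dropping the stability condition costs every estimator a power of $n$. However, if the eigenvalues have order $i^{-2\alpha}$ and $q>\alpha(2\alpha+1)$, a new estimator attains (1) without that condition, whereas least squares does not.

Section 2 introduces the model and the estimators. Section 3 states the results, and Sect. 4 illustrates them. The proofs are in the Appendix.

## 2 Model and estimation

Let $\{X_i,U_i,Z_i,Y_i\}_{i=1}^n$ be independent observations from the model

$$Y=\langle X,a_0\rangle+a_1(U)Z_1+\cdots+a_p(U)Z_p+\varepsilon.\tag{2}$$

Here $X$ takes values in $L_2[0,1]$, $U$ in $[0,1]$ and $Z$ in $\mathbb R^p$. The error $\varepsilon$ is independent of $(X,U,Z)$ and has mean zero and variance at most $\sigma^2$, where $\sigma>0$. We allow $p=0$, which gives the functional linear model. Our target is $a_0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

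Fix integers $1\le q\le k$. For $j\ge0$, let $S_j$ be the space of splines of degree $k$ on $[0,1]$ with simple knots at the multiples of $2^{-j}$. These spaces are nested, and $\dim S_j=2^j+k$. Let $P_j$ be the orthogonal projection onto $S_j$.

We fit $a_1,\dots,a_p$ in $S_M$, where $M=\lceil(\log_2n)/(2q)\rceil$. Let $H$ be the projection of $\mathbb R^n$ onto the orthogonal complement of all vectors $(\sum_lg_l(U_i)Z_{il})_{i\le n}$ with $g_l\in S_M$. Put

$$y=n^{-1/2}H(Y_i)_{i\le n},\qquad Ta=n^{-1/2}H(\langle X_i,a\rangle)_{i\le n}.$$

The least squares estimator of $a_0$ in $S_j$ minimizes $|y-Ts|$ over $s\in S_j$. It is given by

$$\widehat a^{(j)}=L_jy,$$

where $L_j$ is the Moore–Penrose inverse of $TP_j$.

The approximation error $a_0-P_ja_0$ enters $\widehat a^{(j)}$ through $L_jT$, which may amplify it greatly. Since $T$ has few large singular values, the strongest amplification is confined to a few directions, and these can be computed from the covariates. In a few directions one can afford many knots.

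Accordingly, choose an integer $m$, levels $J_0,\dots,J_m\in[m,M]$ and thresholds $1=\tau_0>\cdots>\tau_m$. Let $E_r$ project onto the eigenvectors of $TT^*$ with eigenvalues greater than $\tau_r$. Define

$$V_r=\sum_{v=0}^r\operatorname{range}(P_mL_{J_v}E_v)\quad(0\le r\le m),\qquad V_{m+1}=S_m.$$

With $\Pi_r$ the orthogonal projection onto $V_{r+1}\ominus V_r$, our estimator is

$$\widetilde a=\sum_{r=0}^m\Pi_r\widehat a^{(J_r)}.\tag{3}$$

For the uniform loss we add a median step, in the manner of Nemirovsky and Yudin (1983), so that a finite error variance suffices. Compute (3) on $4q-1$ disjoint subsamples of size $n_1=\lfloor n/(4q-1)\rfloor$, with $n_1$ in place of $n$ throughout. Let $\widetilde a_{\rm med}\in S_m$ be the spline whose B-spline coefficients are the medians of those of the $4q-1$ fits.

## 3 Asymptotic properties

Let $\Gamma a=E\{\langle X,a\rangle X\}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For a function whose derivative of order $q-1$ is Lipschitz, put $\|a\|_{(q)}=\max_{0\le v\le q}\|a^{(v)}\|_\infty$. Let $\mathcal F=\{a:\|a\|_{(q)}\le R\}$, where $R>0$, and let $[a]$ denote $a$ with its values truncated to $[-R,R]$. We use the following assumptions.

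(C1) $a_0,a_1,\dots,a_p\in\mathcal F$.

(C2) $U$ has a density bounded below by $c_1>0$ on $[0,1]$.

(C3) With $Z^*=(1,Z^T)^T$, almost surely $E(Z^*Z^{*T}\mid X,U)\ge c_1I$ and $E(|Z|^{m_0}\mid X,U)\le C_1$, where $m_0>2$.

(C4) $EX=0$, $\|X\|_2\le1$ almost surely, and for constants $c_0>0$ and $\alpha>1/2$,

$$\langle\Gamma s,s\rangle\ge c_04^{-\alpha j}\|s\|_2^2\qquad\text{for all }s\in S_j,\ j\ge0.$$

(C5) $\lambda_i\le i^{-\beta}$ for all $i$, where $1\le\beta\le2\alpha$.

Let $\mathcal P$ be the set of all distributions in (2) that satisfy (C1)–(C5) with given constants. For the lower bounds and the nonidentifiability statement, we assume that $c_1\le1$, that $C_1\ge p^{m_0/2}$, and that $c_0$ is below a positive number depending only on $k,q,\alpha,\beta$. Generic constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants defining $\mathcal P$. All rates refer to $n\to\infty$.

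**Remark 1** Assumptions (C1)–(C3) parallel those of Peng et al. (2016), except that the moment bound is conditional. Assumption (C4) is the repaired form of their (A4). The restriction $\alpha>1/2$ is forced by $\operatorname{tr}\Gamma\ge c_0\sum_{j\ge1}2^{j-1}4^{-\alpha j}$. For $\beta=1$, (C5) follows from $\|X\|_2\le1$ and is no additional assumption. The value $\beta=2\alpha$ is the largest possible, because (C4) implies $\lambda_i\gtrsim i^{-2\alpha}$.

Define the minimax risks

$$\mathcal R_2=\inf_{\widehat a}\sup_{\mathcal P}E\|\widehat a-a_0\|_2^2,\qquad\mathcal R_\infty=\inf_{\widehat a}\sup_{\mathcal P}E\|\widehat a-a_0\|_\infty.$$

Put $\theta=1-(\beta+1)\alpha/q$ and $\theta_+=\max(\theta,0)$. Let $N=n/\log n$ if $\theta=0$ and $\beta>1$, and let $N=n$ otherwise.

**Theorem 1** *Under* (C1)–(C5) *with $\alpha<q$,*

$$\mathcal R_2\asymp N^{-2(q-\alpha)/(2q+\theta_+)}.$$

*The rate is attained by $[\widetilde a]$ with*

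$$m=\Big\lfloor\frac{(q-\alpha)\log_2N}{q(2q+\theta_+)}\Big\rfloor,\qquad J_r=\Big\lceil\frac{\log_2N-(\beta+1)r}{2q}\Big\rceil,\qquad\tau_r=2^{-\beta r}.$$

**Theorem 2** *Under* (C1)–(C5) *with $\alpha<q$,*

$$\mathcal R_\infty\asymp n^{-(q-\alpha)/(2q+1)}.$$

*The rate is attained by $[\widetilde a_{\rm med}]$ with*

$$m=\Big\lfloor\frac{(q-\alpha)\log_2n_1}{q(2q+1)}\Big\rfloor,\qquad J_r=\Big\lceil\frac{\log_2n_1-r}{2q}\Big\rceil,\qquad\tau_r=2^{-r}.$$

**Theorem 3** *Under* (C1)–(C5) *with $\alpha<q$, for any deterministic $j=j_n\le M$ and uniformly over $\mathcal P$,*

$$\|\widehat a^{(j)}-a_0\|_2^2=O_p\big(2^{(2\alpha+1)j}/n+4^{-(q-\alpha)j}\big).$$

*This is $O_p(n^{-2(q-\alpha)/(2q+1)})$ when $2^j\asymp n^{1/(2q+1)}$. Conversely, for some $c>0$ and all large $n$,*

$$\sup_{\mathcal P}P\Big\{\min_j\|\widehat a^{(j)}-a_0\|_2^2\ge cn^{-2(q-\alpha)/(2q+1)}\Big\}\ge\frac12,$$

*where the minimum is over all $j\ge0$ for which the least squares slope is unique.*

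**Theorem 4** *Under* (C1)–(C5) *with $\alpha=q$,*

$$\mathcal R_2\asymp(\log n)^{-(\beta+1)},\qquad\mathcal R_\infty\asymp(\log n)^{-(\beta+1)q/(2q+1)}.$$

*If $\alpha>q$, there are two different slopes in $\mathcal F$ that give the same distribution in $\mathcal P$.*

**Remark 2** With no eigenvalue assumption ($\beta=1$), Theorem 1 reads

$$\mathcal R_2\asymp\begin{cases}n^{-(q-\alpha)/q},&\alpha<q\le2\alpha,\\[2pt] n^{-2q(q-\alpha)/(2q^2+q-2\alpha)},&q\ge2\alpha.\end{cases}$$

In general, $\beta\le2\alpha$ gives

$$q(2q+\theta_+)\ge q(2q+\theta)\ge(q-\alpha)(2q+2\alpha+1).\tag{4}$$

Hence $\mathcal R_2$ has the classical order (1) if and only if $\beta=2\alpha$ and $q>\alpha(2\alpha+1)$. Since $\theta_+<1$, Theorem 3 shows that least squares loses a power of $n$, even when an oracle chooses $j$.

**Remark 3** The estimators use the values of $q,\alpha,\beta$ and $R$; adaptation is not considered. The lower bounds hold even if the law of the covariates is known. As usual, the least favourable law may depend on $n$. If the inequality in (C4) is imposed on non-dyadic knot sets as well, the class becomes smaller, and we claim only the upper bounds for it.

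## 4 An example

The simulations of Peng et al. (2016) use the first 50 terms of $X=\sum_ii^{-1}\xi_i\varphi_i$, where $\{\varphi_i\}$ is the cosine basis and the $\xi_i$ are independent, bounded and standardized. Consider the full series. For $s=\sum_is_i\varphi_i\in S_j$, the inverse inequality for splines gives $\sum_ii^2s_i^2\lesssim\|s\|_2^2+\|s'\|_2^2\lesssim4^j\|s\|_2^2$. By the Cauchy–Schwarz inequality,

$$\|s\|_2^4\le\Big(\sum_ii^{-2}s_i^2\Big)\Big(\sum_ii^2s_i^2\Big)\lesssim4^j\langle\Gamma s,s\rangle\|s\|_2^2.$$

After rescaling, (C4) and (C5) therefore hold with $\alpha=1$ and $\beta=2$. Table 1 shows what these two properties guarantee if the particular form of the eigenfunctions is not used.

**Table 1** Worst-case rates of the squared $L_2$ error for $\alpha=1$

| $q$ | Least squares, best $j$ | Minimax, $\beta=1$ | Minimax, $\beta=2$ | Classical rate (1) |
|---|---|---|---|---|
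| 2 | $n^{-2/5}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-4/7}$ |
| 3 | $n^{-4/7}$ | $n^{-12/19}$ | $(n/\log n)^{-2/3}$ | $n^{-2/3}$ |
| 4 | $n^{-2/3}$ | $n^{-12/17}$ | $n^{-8/11}$ | $n^{-8/11}$ |

## Appendix: Proofs of Theorems

We use two standard properties of splines (de Boor 2001; DeVore and Lorentz 1993). First,

$$\|a-P_ja\|_\infty\lesssim2^{-qj}\|a\|_{(q)},\qquad\sum_{j\ge0}4^{qj}\|a-P_ja\|_2^2\lesssim\|a\|_{(q)}^2.\tag{5}$$

The first inequality combines Jackson's inequality with the uniform boundedness of $P_j$ in the supremum norm (Shadrin 2001). The second combines Jackson's inequality for the modulus of smoothness of order $k+1>q$ with the identity $W_2^q=B_{2,2}^q$. Second, the coefficients $\kappa_i(s)$ of $s\in S_j$ in the B-spline basis that sums to one satisfy

$$\|s\|_\infty\le\max_i|\kappa_i(s)|,\qquad\sum_i\kappa_i(s)^2\lesssim2^j\|s\|_2^2.\tag{6}$$

Let $\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$, and let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ be the eigenvalues of $T^*T$. We have $T^*T\le\Gamma_n$. If $G_d$ projects onto the first $d$ eigenfunctions of $\Gamma$, the variational principle therefore gives

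$$\sum_i\widehat\lambda_i\le1,\qquad\sum_{i>d}\widehat\lambda_i\le\frac1n\sum_{i=1}^n\|X_i-G_dX_i\|_2^2.\tag{7}$$

Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ and $e=n^{-1/2}H(\sum_l(a_l-P_Ma_l)(U_i)Z_{il})_{i\le n}$. By (5) and (C3),

$$y=Ta_0+e+n^{-1/2}H\boldsymbol\varepsilon,\qquad E|e|^2\lesssim4^{-qM}\le1/n.\tag{8}$$

Lemmas 1 and 2 are used for the upper bounds, and Lemmas 3 and 4 construct the least favourable designs.

**Lemma 1** *There is $c_2>0$ with the following property. For $J\le M$, the event*

$$\Omega_J=\{|Ts|^2\ge c_24^{-\alpha j}\|s\|_2^2\text{ for all }s\in S_j,\ j\le J\}$$

*satisfies $P(\Omega_J^c)\le Cn\exp\{-cn/(4^{\alpha J}+2^M)\}$. In particular, if $\alpha<q$, then $P(\Omega_M^c)$ is smaller than any power of $1/n$.*

*Proof* By (C3), there is a constant $t_0$ such that $E(Z^*Z^{*T}1\{|Z|\le t_0\}\mid X,U)\ge c_1I/2$. Fix $j\le J$. On $S_j\times S_M^p$, with its $L_2$ norm, consider the random linear form

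$$\xi(s,g)=1\{|Z|\le t_0\}\Big\{2^{\alpha j}\langle X,s\rangle+\sum_lg_l(U)Z_l\Big\}.$$

By (C2) and (C4), $E\xi(s,g)^2\ge2c_2(\|s\|_2^2+\sum_l\|g_l\|_2^2)$ for some $c_2>0$. By (6), the squared norm of $\xi$ is at most $C(4^{\alpha J}+2^M)$.

The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) concerns independent positive semidefinite $D\times D$ matrices of norm at most $B$ whose expected sum is at least $\mu I$. It implies that their sum is at least $\mu I/2$, except with probability at most $De^{-\mu/(8B)}$. Apply it to the $n$ copies of $\xi\otimes\xi$. Outside the exceptional event,

$$4^{\alpha j}|Ts|^2=\min_g\frac1n\sum_i\Big\{2^{\alpha j}\langle X_i,s\rangle+\sum_lg_l(U_i)Z_{il}\Big\}^2\ge c_2\|s\|_2^2$$

for all $s\in S_j$. A union bound over $j$ finishes the proof. □

On $\Omega_M$ we have $L_jTP_j=P_j$ and $\|L_j\|\lesssim2^{\alpha j}$ for $j\le M$. Hence

$$\widehat a^{(j)}=P_ja_0+L_j\{T(a_0-P_ja_0)+e+n^{-1/2}H\boldsymbol\varepsilon\}.\tag{9}$$

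Put $\Delta_j=\|a_0-P_ja_0\|_2$ and $D_r=\operatorname{rank}\Pi_r$.

**Lemma 2** *We have $D_r\le\operatorname{rank}E_{r+1}$ for $r<m$, and $D_m\le2^m+k$. On $\Omega_M$,*

$$\widetilde a-P_ma_0=b+\zeta,\qquad\zeta=n^{-1/2}\sum_r\Pi_rL_{J_r}H\boldsymbol\varepsilon,$$

*where $b$ does not depend on the errors, and*

$$\|b\|_2^2\lesssim\sum_r4^{\alpha J_r}(\tau_r\Delta_{J_r}^2+|e|^2),\qquad E(\|\zeta\|_2^2\mid\text{covariates})\lesssim\frac1n\sum_r4^{\alpha J_r}D_r.$$

*Proof* The rank bounds follow from the definition of $V_r$. By (7), $E_0=0$, so $V_0=\{0\}$ and $\sum_r\Pi_r=P_m$. Since $J_r\ge m$, we have $\sum_r\Pi_rP_{J_r}a_0=P_ma_0$. Since $\Pi_r$ vanishes on $V_r$,

$$\Pi_rL_{J_r}E_r=\Pi_rP_mL_{J_r}E_r=0.$$

Thus (9) gives the decomposition with

$$b=\sum_r\Pi_rL_{J_r}\{(I-E_r)T(a_0-P_{J_r}a_0)+e\}.$$

The ranges of the $\Pi_r$ are orthogonal, and $\|(I-E_r)T\|^2\le\tau_r$. The squared Hilbert–Schmidt norm of $\Pi_rL_{J_r}H$ is at most $D_r\|L_{J_r}\|^2$. Both bounds follow. □

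For the lower bounds, we build functions that $\Gamma$ almost annihilates, although it satisfies (C4) on each of their spline projections. A *chain* consists of levels $1\le u<J\le\infty$ and, for each integer $j$ with $u\le j\le J$, a weight $\mu_j$ and an interval $I_j\subset[0,1]$ such that

$$2^{u-j}4^{-\alpha u}\le\mu_j\le1,\qquad2^j|I_j|\ge8k+8.\tag{10}$$

**Lemma 3** *Consider finitely many chains, all of whose intervals are pairwise disjoint. Suppose that the sum of all weights is at most $A$, and that for each $\tau>0$ at most $A\tau^{-1/\beta}$ weights exceed $\tau$. Then there is a law of $X$ satisfying* (C4) *and* (C5)*, with $c_0$ depending only on $A,k,\alpha,\beta$, such that each chain carries a function $h$, supported in its intervals, with*

$$\|h\|_2\ge1,\qquad\|h\|_\infty\gtrsim2^{u/2},\qquad\langle\Gamma h,h\rangle\le4^{-\alpha J},$$

$$\|h\|_{(q)}\lesssim\max\Big\{2^{(q+1/2)u},\ \sup_j2^{(q-\alpha)j}(\mu_j|I_j|)^{-1/2}\Big\}.\tag{11}$$

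*Proof* Put $W_0=S_0$ and $W_j=S_j\ominus S_{j-1}$. We need a compactly supported spline wavelet (cf. Chui and Wang 1992). The splines of degree $k$ on $\mathbb R$ with integer knots and support in $[0,4k+2]$ form a space of dimension $3k+2$. The splines of degree $k$ on this interval with knots at the even integers form a space of dimension $3k+1$. Hence some $\psi$ of unit norm in the first space is orthogonal to the second.

Every function $2^{j/2}\psi(2^jt-(4k+2)v)$, $v\in\mathbb Z$, that is supported in $[0,1]$ lies in $W_j$. For a given chain, let $\phi_u$ be one such function of level $u$ supported in $I_u$. For $j>u$, let $\phi_j$ be the normalized sum of all those of level $j$ supported in $I_j$. By (10), their number is of order $2^j|I_j|$. Therefore

$$\|\phi_u\|_\infty\asymp2^{u/2},\qquad\|\phi_u\|_{(q)}\lesssim2^{(q+1/2)u},\qquad\|\phi_j\|_{(q)}\lesssim2^{qj}|I_j|^{-1/2}\quad(j>u).$$

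For $u<j\le J$, set $w_j=2^{-\alpha j}\mu_j^{-1/2}$. By (10), $w_j^2\le2^{-(2\alpha-1)(j-u)}$, so $\sum_jw_j^2\lesssim1$. Define

$$h=\phi_u+\sum_{j>u}w_j\phi_j,\qquad f_u=2^{-\alpha J}\phi_u,\qquad f_j=\mu_j^{1/2}\phi_j-2^{-\alpha j}\phi_u\quad(j>u),$$

where $f_u=0$ if $J=\infty$. Then $\langle f_j,h\rangle=0$ for $j>u$, and $\|f_j\|_2^2\le2\mu_j$ for all $j$. The three norm bounds on $h$ follow because the supports are disjoint.

Complete the $\phi_j$ of all the chains to an orthonormal basis of $L_2[0,1]$ in which each element belongs to one of the spaces $W_j$. To each added element $\phi\in W_j$, attach the vector $f=2^{-\alpha j}\phi$. Let

$$\Gamma=c_3\sum_ff\otimes f,$$

where the sum runs over these vectors and the $f_j$ of all the chains, and $c_3\le1$ is chosen below. Then $\langle\Gamma h,h\rangle=c_34^{-\alpha J}$.

We next verify the inequality in (C4). The spans of the chains and the lines through the added elements are mutually orthogonal and invariant under $\Gamma$. The expansion of a spline in $S_l$ involves only basis elements of level at most $l$. The inequality is clear on the added elements, so it suffices to consider $s=\sum_{j=u}^lx_j\phi_j$ in one chain, with $u\le l\le J$. Write $Q=\sum_j\langle f_j,s\rangle^2$.

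If $l<J$, then $\langle f_{l+1},s\rangle=-2^{-\alpha(l+1)}x_u$. If $l=J$, then $\langle f_u,s\rangle=2^{-\alpha l}x_u$. In both cases $x_u^2\le4^{\alpha(l+1)}Q$. Moreover,

$$x_j=w_j\big(x_u+2^{\alpha j}\langle f_j,s\rangle\big)\qquad(u<j\le l).$$

Hence $\|s\|_2^2\lesssim4^{\alpha l}Q(1+\sum_jw_j^2)\lesssim4^{\alpha l}Q$, as required.

Finally, $\sum_f\|f\|_2^2\le C$ because $\alpha>1/2$. Since $\beta\le2\alpha$, at most $C\tau^{-1/\beta}$ of the numbers $\|f\|_2^2$ exceed $\tau$, so the $i$th largest is at most $Ci^{-\beta}$. If $\beta>1$, removing the $d$ largest terms from the sum defining $\Gamma$ gives

$$d\lambda_{2d}\le\sum_{i>d}\lambda_i\le Cc_3d^{1-\beta}.$$

If $\beta=1$, the same bound follows from the trace. A small $c_3$ thus gives (C5) and $\operatorname{tr}\Gamma\le1$. Take

$$X=\sum_i\lambda_i^{1/2}\xi_i\varphi_i,\tag{12}$$

where the $\varphi_i$ are the eigenfunctions of $\Gamma$ and the $\xi_i$ are independent random signs. Then $\|X\|_2^2=\operatorname{tr}\Gamma\le1$. □

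**Lemma 4** *Let $\alpha<q$, and let $n\ge1$ be real. For $\nu=1,\dots,d$, let $0<\gamma_\nu\le\nu^{-\beta}$ and $\ell_\nu>0$, with $\sum_\nu\ell_\nu\le1$. If $\beta=1$, assume also that $\sum_\nu\gamma_\nu\le1$. Put*

$$\delta_\nu^2=n^{-1}(n\gamma_\nu\ell_\nu)^{\alpha/q},$$

*and suppose that*

$$\delta_\nu^{2/(2q+1)}\le\min\{\ell_\nu,\gamma_\nu^{1/(2\alpha)}\}.\tag{13}$$

*Then there are a law* (12) *satisfying* (C4) *and* (C5)*, and functions $g_\nu\in\mathcal F$ with disjoint supports, such that*

$$\|g_\nu\|_2\gtrsim\delta_\nu,\qquad\|g_\nu\|_\infty\gtrsim\delta_\nu^{2q/(2q+1)},\qquad n\langle\Gamma g_\nu,g_\nu\rangle\le\sigma^2.$$

*Proof* We build one chain for each $\nu$ and suppress this index. Put $z=\delta^{2/(2q+1)}$ and $K=(n\gamma\ell)^{1/(2q)}$. By (13),

$$z^{2q+1}=\delta^2=K^{2\alpha}/n=K^{2\alpha-2q}\gamma\ell\ge K^{2\alpha-2q}z^{2\alpha+1},$$

so $K\ge1/z\ge1$. For a large constant integer $j_0$, let

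$$u=\lceil\log_2(1/z)\rceil+j_0,\qquad J=\lceil\log_2K\rceil+j_0+1.$$

Set $\eta=\min(1,q-\alpha)$ and $t_j=2^{-\eta\min(j-u,J-j)}$, so that $\sum_jt_j\le C_\eta=2/(1-2^{-\eta})$. Take $\mu_j=\gamma t_j$ and $|I_j|=\ell t_j/C_\eta$. The intervals of all the chains can then be chosen disjoint.

Condition (10) follows from $t_j\ge2^{u-j}$ and (13) once $j_0$ is large. The weights have a bounded sum. The number of weights exceeding $\tau$ is at most $2\sum_{v\ge0}(2^{-\eta v}/\tau)^{1/\beta}\lesssim\tau^{-1/\beta}$. Hence Lemma 3 applies. Since $1/t_j\le2^{(q-\alpha)(J-j)}$, (11) gives

$$\|h\|_{(q)}\lesssim\max\{z^{-q-1/2},K^{q-\alpha}(\gamma\ell)^{-1/2}\}=1/\delta.$$

Also, $n\delta^2\langle\Gamma h,h\rangle\le n\delta^2K^{-2\alpha}=1$. Take $g=c\delta h$ with $c$ small. □

In all the lower bounds, we take $a_1=\cdots=a_p=0$, $U$ uniform, $Z$ a vector of independent random signs and $\varepsilon\sim N(0,\sigma^2)$, all independent of one another and of $X$.

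Suppose that $g_1,\dots,g_d\in\mathcal F$ have disjoint supports and satisfy $n\langle\Gamma g_\nu,g_\nu\rangle\le\sigma^2$. Every sum of a subset of them lies in $\mathcal F$. Two slopes differing by $g_\nu$ give sample distributions with Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Average over all subsets and apply the two-point bound on the support of each $g_\nu$, as in Assouad's lemma (Tsybakov 2009, Chap. 2). Together with the two-point bound for the slopes $0$ and $g_1$, this gives

$$\mathcal R_2\ge\frac1{16}\sum_\nu\|g_\nu\|_2^2,\qquad\mathcal R_\infty\ge\frac18\|g_1\|_\infty.\tag{14}$$

*Proof of Theorem 1* We begin with the upper bound. By (4), $(2q+\beta+1)m\le\log_2N$, so $m\le J_r\le M$. Truncation does not increase the error and bounds the loss by $4R^2$. By Lemma 1, we may therefore work on $\Omega_M$.

Put $\rho=N^{-(q-\alpha)/q}$. The definition of $J_r$ gives

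$$4^{qJ_r}\asymp N2^{-(\beta+1)r},\qquad4^{\alpha J_r}\asymp N\rho\,2^{(\theta-1)r}.$$

Each integer occurs at most $q+1$ times among the $J_r$. Hence (5), (8) and $\theta<1$ yield

$$\sum_r4^{\alpha J_r}\tau_r\Delta_{J_r}^2\lesssim\rho\sum_r2^{\theta r}4^{qJ_r}\Delta_{J_r}^2\lesssim\rho\,2^{\theta_+m},\qquad\sum_r4^{\alpha J_r}E|e|^2\lesssim\rho.$$

The expectation of the variance term in Lemma 2 is at most a constant times

$$\rho\,\frac Nn\sum_{r=0}^m2^{\theta r}2^{-r}ED_r.\tag{15}$$

If $\beta=1$, then (7) gives

$$\sum_r2^{-r}\operatorname{rank}E_r\le\sum_i\ \sum_{r:\,2^{-r}<\widehat\lambda_i}2^{-r}\le2.$$

Thus $\sum_r2^{-r}D_r\lesssim1$, and (15) is $O(\rho\,2^{\theta_+m})$.

If $\beta>1$, then $\operatorname{rank}E_r\le2^r+2^{\beta r}\sum_{i>2^r}\widehat\lambda_i$, so (7) and (C5) give $ED_r\lesssim2^r$. The sum in (15) is then $O(2^{\theta_+m})$ for $\theta\ne0$, and $O(\log n)=O(n/N)$ for $\theta=0$. Again (15) is $O(\rho\,2^{\theta_+m})$.

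Adding $\Delta_m^2$, we conclude that

$$E\|[\widetilde a]-a_0\|_2^2\lesssim4^{-qm}+\rho\,2^{\theta_+m}\asymp N^{-2(q-\alpha)/(2q+\theta_+)}.$$

For the lower bound, Lemma 4 and (14) give $\mathcal R_2\gtrsim\sum_\nu\delta_\nu^2$. We make three choices.

(i) Take $d=\gamma_1=\ell_1=1$. Then (13) holds and $\delta_1^2=n^{-(q-\alpha)/q}$. This settles the case $\theta<0$ and the case $\theta=0$, $\beta=1$.

(ii) If $\theta>0$, take $d=\lfloor n^{(q-\alpha)/\{q(2q+\theta)\}}\rfloor$, $\gamma_\nu=d^{-\beta}$ and $\ell_\nu=1/d$. Then $\delta_\nu^2=n^{-(q-\alpha)/q}d^{\theta-1}$ is at most $d^{-2q-1}$ and is of that order. Condition (13) holds because $\beta\le2\alpha$. The resulting bound is of order $d^{-2q}$, as required.

(iii) If $\theta=0$ and $\beta>1$, take $d=\lfloor n^\epsilon\rfloor$ with $\epsilon=(q-\alpha)/\{2q(2q+1)\}$, and let $\gamma_\nu=\nu^{-\beta}$ and $\ell_\nu=1/(\nu\log n)$. Then $\delta_\nu^2=N^{\alpha/q}/(n\nu)$ and $\delta_\nu^{2/(2q+1)}\le n^{-2\epsilon}$. For large $n$, both (13) and $\sum_\nu\ell_\nu\le1$ hold. Finally, $\sum_\nu\delta_\nu^2\asymp N^{\alpha/q}(\log n)/n=N^{-(q-\alpha)/q}$. □

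*Proof of Theorem 2* The lower bound follows from choice (i) and (14).

For the upper bound, note that $(2q+1)m\le\log_2n_1$, so $m\le J_r\le M$ in each subsample. We may assume that $\Omega_M$ holds in all the subsamples, and we condition on the covariates. Put $\delta=n_1^{-(q-\alpha)/(2q)}$. Then

$$2^{\alpha J_r}n_1^{-1/2}\asymp\delta\,2^{-\alpha r/(2q)},\qquad\tau_r\Delta_{J_r}^2\lesssim1/n_1.$$

In one subsample, Lemma 2 and (6) give

$$\max_i|\kappa_i(b)|\lesssim2^{m/2}\delta(1+n_1^{1/2}|e|).\tag{16}$$

Write $\kappa_i(s)=\langle\chi_i,s\rangle$ for $s\in S_m$, with $\chi_i\in S_m$. By (7), $D_r\lesssim2^r$. Applying (6), in particular to an orthonormal basis of the range of $\Pi_r$, we obtain

$$\max_i\|\Pi_r\chi_i\|_2^2\lesssim2^m,\qquad\sum_i\|\Pi_r\chi_i\|_2^2\lesssim2^{m+r}.$$

The conditional standard deviation $v_i$ of $\kappa_i(\zeta)$ satisfies $v_i\lesssim\delta\sum_r2^{-\alpha r/(2q)}\|\Pi_r\chi_i\|_2$. Since $\alpha>1/2$, Minkowski's inequality gives

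$$\Big(\sum_iv_i^{4q}\Big)^{1/(4q)}\lesssim2^{m/2}\delta\sum_r2^{-(2\alpha-1)r/(4q)}\lesssim2^{m/2}\delta.$$

If the median of $4q-1$ numbers exceeds $t$ in absolute value, then so do at least $2q$ of them. By independence of the subsamples, Chebyshev's inequality and a union bound,

$$P\Big\{\max_i|\operatorname{med}\kappa_i(\zeta)|>t\ \Big|\ \text{covariates}\Big\}\lesssim(2^{m/2}\delta/t)^{4q}.$$

The conditional expectation of this maximum is therefore $O(2^{m/2}\delta)$. Adding the biases moves each median by at most the largest of the $4q-1$ quantities in (16). By (5), (6) and (8),

$$E\|[\widetilde a_{\rm med}]-a_0\|_\infty\lesssim2^{-qm}+2^{m/2}\delta\asymp n^{-(q-\alpha)/(2q+1)}.\qquad\square$$

*Proof of Theorem 3* The upper bound follows from (5), (8), (9) and Lemma 1, since $\|T\|\le1$ and $L_j$ has rank at most $2^j+k$.

For the lower bound, put $K=n^{1/(2q+1)}$ and $J=\lceil\log_2K\rceil\le M$. Apply Lemma 4 with choice (i), with $K^{2q}$ in place of $n$, and with $\beta=2\alpha$. The resulting design satisfies (C5) for every admissible $\beta$. The slope $a_0=g_1$ satisfies

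$$\|a_0\|_2\gtrsim K^{\alpha-q},\qquad\langle\Gamma a_0,a_0\rangle\lesssim K^{-2q}.$$

Let $Q$ be the orthogonal projection onto $TS_J$. Here $e=0$, so $E|Qy|^2\lesssim K^{-2q}+K/n=2K^{-2q}$. For $j\le J$ we have $L_j=L_jQ$. By Lemma 1 and Markov's inequality, with probability at least $3/4$,

$$\|\widehat a^{(j)}\|_2\le C2^{\alpha j}K^{-q}\qquad\text{for all }j\le J.$$

On this event, $\|\widehat a^{(j)}-a_0\|_2\ge\|a_0\|_2/2$ for all $j\le J-j_1$, where $j_1$ is a sufficiently large constant.

Now let $j>J-j_1$, suppose that $T$ is injective on $S_j$, and put $D=\dim S_j$. For the law (12), the last expression in (7) equals $\sum_{i>d}\lambda_i$. Hence $\widehat\lambda_i\lesssim i^{-2\alpha}$ for every sample, and at least $D/2$ singular values of $L_j$ exceed $cD^\alpha$.

Given the covariates, $\widehat a^{(j)}$ is Gaussian with covariance $\sigma^2n^{-1}L_jL_j^*$. Shifting a centred Gaussian vector cannot increase the probability of a ball centred at zero (Anderson 1955). Therefore, for a small $c>0$,

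$$P\{\|\widehat a^{(j)}-a_0\|_2^2\le cD^{2\alpha+1}/n\mid\text{covariates}\}\le P\{\chi^2_{\lceil D/2\rceil}\le D/4\}\le e^{-cD}.$$

The sum of these bounds over $j>J-j_1$ tends to zero. Since $D^{2\alpha+1}/n\gtrsim K^{2\alpha-2q}$ for these levels, the result follows. □

*Proof of Theorem 4* Suppose first that $\alpha>q$. Take one chain with $J=\infty$ and $u$ a large constant. Let $\eta=\min(1,\alpha-q)$, $\mu_j=2^{-\eta(j-u)}$ and $|I_j|=(1-2^{-\eta})\mu_j$. Lemma 3 gives $h\ne0$ with $\|h\|_{(q)}<\infty$ and $\langle X,h\rangle=0$ almost surely. For small $c$, the slopes $0$ and $ch$ lie in $\mathcal F$ and give the same distribution.

Now let $\alpha=q$. For the lower bounds, put $\Lambda=\lceil\log_2n\rceil$ and $\delta=\Lambda^{-(\beta+1)/2}$. Take one chain with $2^u\asymp\delta^{-2/(2q+1)}$, $J=u+\Lambda$ and

$$\mu_j=\max(2^{u-j},\Lambda^{-\beta}),\qquad|I_j|=\tfrac14\max(2^{u-j},\Lambda^{-1}).$$

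The lengths sum to at most one, the weights sum to at most four, and $O(\tau^{-1/\beta})$ weights exceed $\tau$. Condition (10) holds for large $n$. Lemma 3 gives $\|h\|_{(q)}\lesssim1/\delta$ and $\langle\Gamma h,h\rangle\le1/n$. Both lower bounds follow from (14) with $g_1=c\delta h$.

For the upper bounds, let $\check a$ minimize $|y-Ta|$ over the compact set $\mathcal F$, and now write $h=\check a-a_0$. Comparing $\check a$ with $a_0$ and using (8), we obtain

$$|Th|^2\le2\|h\|_2\big(|e|+n^{-1/2}\|T^*\boldsymbol\varepsilon\|_2\big).$$

By (7), $E|Th|^2\lesssim n^{-1/2}$. The expected squared Hilbert–Schmidt norm of $\Gamma_n-\Gamma$ is at most $1/n$. Put $J=\lfloor M/16\rfloor$. By Lemma 1 and the inequalities of Markov and Weyl, outside an event of probability $O(n^{-1/4})$,

$$\Omega_{2J}\text{ holds},\qquad|Th|\le n^{-1/8},\qquad\widehat\lambda_i\le2i^{-\beta}\quad(i\le J+1).\tag{17}$$

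We show that (17) implies $\|h\|_2\lesssim J^{-(\beta+1)/2}$. We may assume that $\|h\|_2\ge J^{-(\beta+1)/2}$. Then $\|P_Jh\|_2\ge\|h\|_2/2$ for large $n$, by (5).

Put $h_l=(P_l-P_{l-1})h$, and let $F_j$ be the span of the vectors $Th_l$ with $J<l\le j$. For $J\le j\le2J$, every vector in $TP_Jh+F_j$ has the form $Ts$ with $s\in S_j$ and $\|s\|_2\ge\|P_Jh\|_2$. Hence

$$\operatorname{dist}(TP_Jh,F_j)\gtrsim2^{-qj}\|h\|_2.$$

Since $TP_Jh=Th-\sum_{l>J}Th_l$ and $2^{qj}|Th|\lesssim n^{-1/16}$, it follows that

$$\sum_{l>j}2^{-q(l-j)}\operatorname{dist}(2^{ql}Th_l,F_j)\gtrsim\|h\|_2.$$

As $q\ge1$, there is $l>j$ such that

$$\operatorname{dist}(2^{ql}Th_l,F_j)\ge c\,2^{(l-j)/2}\|h\|_2.$$

Start from $l_0=J$ and repeat this choice to obtain $l_1<\cdots<l_d$, stopping as soon as $l_d>2J$. Then $d\le J+1$. The parallelepiped spanned by the vectors $2^{ql_i}Th_{l_i}$, $1\le i\le d$, has volume at least $(c\|h\|_2)^d2^{J/2}$.

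On the other hand, $T$ multiplies $d$-dimensional volumes by at most $\prod_{i\le d}\widehat\lambda_i^{1/2}$. By (5), (17), the arithmetic–geometric mean inequality and $d!\ge(d/\mathrm e)^d$, the volume is at most

$$\prod_{i\le d}\widehat\lambda_i^{1/2}\prod_{i\le d}2^{ql_i}\|h_{l_i}\|_2\le\big(Cd^{-(\beta+1)/2}\big)^d.$$

Consequently,

$$\|h\|_2\lesssim d^{-(\beta+1)/2}2^{-J/(2d)}\lesssim J^{-(\beta+1)/2},$$

because $x^{(\beta+1)/2}2^{-x/2}$ is bounded for $x>0$.

Finally, (5) and (6) give $\|h\|_\infty\lesssim2^{-qj}+2^{j/2}\|h\|_2$ for every $j$, and hence $\|h\|_\infty\lesssim\|h\|_2^{2q/(2q+1)}$. Both losses are bounded when (17) fails, and $J\asymp\log n$. This proves the upper bounds. □
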